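# THE EXACT APPROXIMATION THRESHOLD FOR ROBUST STOCHASTIC OPTIMIZATION WITH LOG-CONCAVE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to choose a decision that minimizes the probability that its regret exceeds a threshold. Cristian & Perakis (2024) pose this as the goal of robust contextual optimization and, because it is intractable, replace it with a convex surrogate. We determine exactly how well the original problem can be approximated for linear objectives with log-concave coefficients over an arbitrary compact convex region.

Suppose the optimal probability is at most $p<1/2$. An explicit value $\Psi(p)$ can be attained up to any fixed error, and guaranteeing a smaller value is NP-hard. Here $\Psi(p)=p+(1+o(1))p^2/(4\ln(1/p))$ as $p\to0$. For Gaussian costs, $p$ itself can be approached. For $p>1/2$, every nontrivial guarantee is NP-hard, even for Gaussian costs.

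The algorithm works from samples and allows an inverse-polynomial slack in the threshold. It takes polynomial time for Gaussian costs and independent-factor models, and quasi-polynomial time for every log-concave distribution. In contrast, the convex surrogate and CVaR can produce violation probability of order $\sqrt p$.

## 1 INTRODUCTION

Forecasts are usually made in order to take decisions, and many decisions are judged by how often they go badly wrong. Consider a utility that buys energy through several contracts before prices are known. Afterwards, its bill is compared with that of the best purchase in hindsight. The utility may want the difference to stay within a budget on as many days as possible.

Cristian & Perakis (2024) formalize this goal as minimizing the probability that regret exceeds a threshold. They observe that the problem is intractable even when the distribution is known, and they minimize the expected excess regret instead. This is the usual response to a chance constraint. It leaves open how much reliability computational difficulty really costs, and whether convex surrogates give up more than that. We answer both questions for log-concave costs, with the following contributions.

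1) **An algorithm for the probability objective itself:** If the optimal violation probability is $p<1/2$, our method comes arbitrarily close to an explicit value $\Psi(p)$. Numerically, $\Psi(0.05)\approx0.0502$ and $\Psi(0.2)\approx0.205$. For Gaussian costs it comes arbitrarily close to $p$. These values do not depend on the dimension or the feasible region.

2) **A matching hardness theorem:** For every $p\in(0,1/2)$, improving on $\Psi(p)$ by any constant is NP-hard. For $p>1/2$, so is guaranteeing any constant below one. This settles the approximability at every risk level other than $1/2$.

3) **A separation from convex surrogates:** On some instances the optimum is $O(p)$, while the minimum-violation and CVaR decisions fail with probability $\Omega(\sqrt p)$. Tuning their parameters does not help.

## 2 Related work

**Robustness and regret:** Quantiles of regret were used for facility location by Daskin et al. (1997). Worst-case regret in linear programming is NP-hard to minimize (Averbakh & Lebedev, 2005). Recent work uses criteria that are convex in the regret. Examples are the minimum-violation objective of Cristian & Perakis (2024), distributionally robust regret (Bitar, 2024), and the CVaR of regret (Mandi et al., 2026).

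**Chance constraints:** Prékopa (1973) gives convexity under log-concave noise when the constraint is jointly convex in the decision and the noise. This excludes products of the two. For such products, convexity is known for one Gaussian inequality (Kataoka, 1963), one symmetric log-concave inequality (Lagoa et al., 2005), and a two-sided Gaussian inequality (Lubin et al., 2015). It also holds for certain elliptical systems at sufficiently high reliability (van Ackooij & Malick, 2019).

A regret constraint contains one random inequality for each extreme point of the feasible region. General constraints of this kind are handled by integer programming over scenarios, or by convex approximations such as CVaR (Nemirovski & Shapiro, 2006) and ALSO-X (Jiang & Xie, 2022). We know of no earlier approximation scheme for the regret problem in growing dimension, even for Gaussian costs.

**Sources of the techniques:** Splitting a linear form into a few important directions and a Gaussian remainder is a known strategy. Daskalakis et al. (2014) use it in stochastic design with independent coordinates. Diakonikolas et al. (2021) find the important directions from low-degree moments when learning Gaussian halfspaces. Bounding Appell polynomials through a Poincaré inequality appears in Liu & Li (2022), and Gaussian contraction of tensors appears in Ma et al. (2016). Our reduction uses the collision value of Dinur & Steurer (2014). What we add is a search that handles dependent, non-Gaussian costs, together with the extremal problem and reduction that identify $\Psi$.

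## 3 The Framework

Fix a context $x$ and let $\nu\sim D_x$ be the cost vector. A decision $w\in\mathcal P\subset\mathbb R^d$ costs $\nu^\top w$.

**Definition 1** *The regret, the violation probability and its optimal value are*
$$R_\nu(w)=\nu^\top w-\min_{w'\in\mathcal P}\nu^\top w',\qquad V_\phi(w)=\mathbb P(R_\nu(w)>\phi),\qquad p^*_\phi=\min_{w\in\mathcal P}V_\phi(w).$$

**Assumption 3.1** *The set $\mathcal P$ is compact and convex, and we can solve linear and convex quadratic programs over it. The distribution $D_x$ is log-concave, possibly on a proper affine subspace, and we can sample from it. We are given $M$ and $\kappa\ge1$ such that*
$$\mathbb E\big(\nu^\top(w-w')\big)^2\le M^2,\qquad \operatorname{Var}f(\nu)\le\kappa\,\mathbb E\big[\nabla f(\nu)^\top\operatorname{Cov}(\nu)\nabla f(\nu)\big] \tag{1}$$
*for all $w,w'\in\mathcal P$ and all polynomials $f$.*

The minimum defining $p^*_\phi$ exists because $V_\phi$ is lower semicontinuous. The second inequality in (1) excludes no log-concave distribution, since it always holds with $\kappa=O(\log 2d)$ (Klartag, 2023). For Gaussians it holds with $\kappa=1$. It holds with $\kappa=12$ for *factor models*, meaning affine images of independent log-concave variables, by Bobkov (1999) and tensorization.

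Running time counts samples, arithmetic operations, singular value computations and programs over $\mathcal P$. Throughout, $G$ is a standard normal variable independent of everything else, and $\Phi$ is its distribution function.

**Definition 2 (threshold curve)** *Set $\psi(1)=1/2$ and*
$$\psi(v)=\inf_{\sigma\ge0}\ \mathbb E\big[(1-(1-v)e^{\sigma G})_+\big],\qquad 0\le v<1. \tag{2}$$
*The function $\psi$ is an increasing bijection from $[0,1-1/e]$ to $[0,1/2]$ (Lemma A.1). Its inverse is $\Psi$.*

**Overview** Let $w$ be the current decision and $w^*$ an optimal one. The hindsight optimum cancels when their regrets are compared:
$$R_\nu(w^*)=R_\nu(w)+\nu^\top(w^*-w).$$
Suppose the last term behaves like centered Gaussian noise independent of $R_\nu(w)$. Such noise can lower a violation probability $v$ only as far as $\psi(v)$, so $w$ is already good enough. Otherwise, the term has a noticeable mean, depends on $R_\nu(w)$, or is not Gaussian. Each possibility is visible in a moment tensor, from which we can sample a step toward $w^*$.

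**Discretization** Cristian & Perakis associate with a scenario $\nu^n$ the set $H_n^q=\{w\in\mathcal P:R_{\nu^n}(w)\le q\}$. We label each scenario by whether its set contains the *current* decision. The positive labels correspond to the event $\mathcal H=\{R_\nu(w)\le q\}$.

Let $\Lambda(s)=\ln\mathbb E e^{s^\top\nu}$. Define the symmetric cumulant tensors $K_j$, Appell tensors $A_j$ and label tensors $B_j$ by
$$\Lambda(s)=\sum_{j\ge1}\frac{\langle K_j,s^{\otimes j}\rangle}{j!},\qquad e^{s^\top z-\Lambda(s)}=\sum_{j\ge0}\frac{\langle A_j(z),s^{\otimes j}\rangle}{j!},\qquad B_j=\mathbb E[1_{\mathcal H}A_j(\nu)]. \tag{3}$$
The entries of $K_j$ and $B_j$ are polynomials in moments of order at most $j$, taken with or without the factor $1_{\mathcal H}$. They can therefore be estimated from labeled scenarios.

For a tensor $S$ of order $j\ge2$, let $S_i$ be its slice with first index $i$, arranged as a $d\times d^{j-2}$ matrix. For $j=1$ the slices are scalars.

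**Algorithm** The parameters $k,L,\beta,T$ are fixed in Appendix B.

(i) Use an empirical second-moment matrix to change coordinates so that $\frac12I\preceq\mathbb E\nu\nu^\top\preceq2I$. Transform decisions so that costs are unchanged.

(ii) Start from any $w_0\in\mathcal P$. At step $t=0,\dots,T-1$, let $q$ be the regret of $w_t$ in one fresh scenario. Label a fresh batch by whether $w_t\in H_n^q$.

(iii) Choose one of $B_1,\dots,B_k,K_1,K_3,\dots,K_k$ uniformly, and estimate it by $\hat S$. Draw $g\sim N(0,I_d)$ and compute a top singular pair $(a,b)$ of $\sum_i g_i\hat S_i$. Set $y_i=a^\top\hat S_i b$.

(iv) With $r_t=2M(1-\beta^2)^{t/2}$, let $w_{t+1}$ be the Euclidean projection of $w_t+\beta r_t y/L$ onto $\mathcal P$.

(v) Repeat (ii)–(iv) independently. Return the iterate with the fewest violations of the threshold $\phi+\epsilon$ on a fresh validation sample.

## 4 Theoretical Guarantee and Its Application

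**Theorem 4.1** *For every $\eta\in(0,1/2)$ there is a constant $C=C(\eta)$ with the following property. Under Assumption 3.1, for any $0<\epsilon\le M$, the algorithm takes time*
$$(2dM/\epsilon)^{C\kappa^C}.$$
*If $p^*_\phi\le1/2-\eta$, then with probability at least $0.9$ its output $\hat w\in\mathcal P$ satisfies:*

1. log-concave costs: $\ V_{\phi+\epsilon}(\hat w)\le\Psi(p^*_\phi)+\eta$;
2. Gaussian costs: $\ V_{\phi+\epsilon}(\hat w)\le p^*_\phi+\eta$.

The proof is in Appendices A and B. We first discuss what the terms mean for applications.

**Effect of $\kappa$.** For fixed $\eta$, the time is polynomial in $d$ and $M/\epsilon$ for all factor models, and quasi-polynomial for all log-concave distributions. A dimension-free bound on $\kappa$, as asserted by the Kannan–Lovász–Simonovits conjecture, makes it polynomial throughout. We do not estimate $C(\eta)$, and we make no claim of practical speed.

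**Effect of $\epsilon$.** Suppose the regret of an optimal decision has a density bounded by $B$. Running the method at threshold $\phi-\epsilon$, with $\epsilon\le\eta/B$, raises the optimum by at most $\eta$ and yields a guarantee at $\phi$ itself.

**Effect of prediction error.** With contextual data, one may sample from a fitted log-concave model $\hat D_x$. Let $\hat V$ be its violation probability and $\mathcal E=\sup_{w,t}|\hat V_t(w)-V_t(w)|$. Applying the theorem to the model gives
$$V_{\phi+\epsilon}(\hat w)\le\Psi(p^*_\phi+\mathcal E)+\mathcal E+\eta$$
whenever $p^*_\phi+\mathcal E\le1/2-\eta$.

**Other objectives.** The proof uses only that $R_\nu(w)=\nu^\top w+h(\nu)$ for a finite convex function $h$ that we can evaluate. It therefore covers other benchmarks, including a threshold on the cost itself. Objectives $\sum_i\nu_if_i(w)$ with continuous convex $f_i$ are covered through epigraph variables, provided $\nu_i\ge0$ whenever $f_i$ is nonlinear.

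## 5 Computational limits

### 5.1 The curve cannot be improved

**Theorem 5.1** *Fix $p$ and $v$ in either of the following ranges:*

1. factor models: $\ 0<p<1/2$ *and* $v<\Psi(p)$;
2. Gaussian costs: $\ 1/2<p<1$ *and* $v<1$.

*There is a constant $\epsilon>0$ for which it is NP-hard to distinguish $p^*_\phi\le p$ from $p^*_{\phi+\epsilon}\ge v$. This holds for explicit rational polytopes, explicitly given distributions in the stated class, and polynomially bounded $M$.*

The proof is in Appendix C. The violation probability of a decision can be estimated by sampling. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the infimum of the polynomial-time guarantees on instances with $p^*_\phi\le p$ is as follows.

| Costs | $0<p<1/2$ | $p>1/2$ |
|---|---|---|
| Gaussian | $p$ | $1$ |
| Factor models | $\Psi(p)$ | $1$ |

The second row also describes all log-concave costs in quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms.

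### 5.2 Minimum violation and CVaR

**Proposition 5.2** *For every $p\in(0,1/4]$ there are a polytope, a factor model and a threshold $\phi$ with $p^*_\phi\le2p$ such that, with $\epsilon=\sqrt p/16$, each of the following decisions has $V_{\phi+\epsilon}(w)\ge\sqrt p/8$:*

1. *every minimizer of $\mathbb E(R_\nu(w)-t)_+$, for any $t$ at which the minimum is positive;*
2. *every minimizer of the CVaR of regret, at any level in $(0,1)$.*

The proof is in Appendix D. As $p\to0$, these surrogates lose an unbounded factor, while $\Psi(p)/p\to1$.

## 6 Conclusions

We determined the best efficiently attainable probability of high regret under log-concave costs. Below risk $1/2$, the unavoidable loss is zero for Gaussian costs and is $\Psi(p)-p$ in general. Above $1/2$, no nontrivial guarantee is possible. It remains to make the method practical and to treat discrete feasible regions.

## References

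S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

I. Averbakh and V. Lebedev. On the complexity of minmax regret linear programming. *European J. Oper. Res.*, 2005.

E. Bitar. Distributionally robust regret minimization. arXiv:2412.15406, 2024.

S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 1999.

R. Cristian and G. Perakis. A discretization framework for robust contextual stochastic optimization. *ICLR*, 2024.

C. Daskalakis, A. De, I. Diakonikolas, A. Moitra, and R. Servedio. A polynomial-time approximation scheme for fault-tolerant distributed storage. *SODA*, 2014.

M. Daskin, S. Hesse, and C. ReVelle. α-reliable p-minimax regret: A new model for strategic facility location modeling. *Location Science*, 1997.

I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021.

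I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.

N. Jiang and W. Xie. ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. *Oper. Res.*, 2022.

S. Kataoka. A stochastic programming model. *Econometrica*, 1963.

B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

C. Lagoa, X. Li, and M. Sznaier. Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optim.*, 2005.

A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

M. Lubin, D. Bienstock, and J. P. Vielma. Two-sided linear chance constraints and extensions. arXiv:1507.01995, 2015.

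T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

J. Mandi, S. Berden, V. Bucarey, C. Dominguez, and T. Guns. Risk-averse decision-focused learning: Minimizing CVaR of regret. arXiv:2611.19575, 2026.

A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.*, 2006.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

W. van Ackooij and J. Malick. Eventual convexity of probability constraints with elliptical distributions. *Math. Program.*, 2019.

## A The threshold curve

Let $Y$ be exponential with mean one, and put $\delta=-\ln(1-v)$. The expectation in (2) equals
$$J(\delta,\sigma)=\mathbb P(\delta+\sigma G>Y).$$

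**Lemma A.1** *The function $\psi$ is continuous and satisfies $\psi(v)\le v$. It increases strictly from $0$ to $1/2$ on $[0,1-1/e]$ and equals $1/2$ afterwards. As $p\to0$,*
$$\Psi(p)-p\sim\frac{p^2}{4\ln(1/p)}.$$

**Proof:** The function $J$ is strictly increasing and 1-Lipschitz in $\delta\ge0$, so $\psi$ is nondecreasing and continuous on $[0,1)$. Also $J(\delta,0)=v$. Since $J(\delta,\sigma)=\mathbb E\Phi((\delta-Y)/\sigma)$,
$$\sigma\big(J(\delta,\sigma)-\tfrac12\big)\to(\delta-1)/\sqrt{2\pi}\qquad(\sigma\to\infty).$$
Thus $\psi\le1/2$, with strict inequality when $\delta<1$. In that range the infimum is attained at a finite $\sigma$, which gives strict monotonicity.

At $\delta=1$ and $\sigma>0$,
$$J(1,\sigma)-\tfrac12=\int_0^\infty\sigma^{-1}\Phi'(s/\sigma)\big[\mathbb P(Y<1-s)-\mathbb P(Y>1+s)\big]\,ds.$$
The bracket equals $1-2\cosh(s)/e$ on $[0,1]$ and is negative afterwards. It changes sign once, from positive to negative, and integrates to $\mathbb E(1-Y)=0$. The weight is decreasing, so $J(1,\sigma)\ge1/2$. Hence $\psi(1-1/e)=1/2$.

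For the asymptotics, write
$$v-J(\delta,\sigma)=e^{-\delta}(e^{\sigma^2/2}-1)-\mathbb E(e^{\sigma G-\delta}-1)_+, \tag{4}$$
and let $\sigma_c=\delta/\sqrt{c\ln(1/\delta)}$. For $c>2$, the last term at $\sigma_c$ is $O(\delta^{1+c/2})$, so (4) equals $(1+o(1))\sigma_c^2/2$.

Now take $0<c<2$ and $\delta$ small. For $\sigma_c\le\sigma\le1/20$, the last term is at least $\sigma\,\mathbb E(G-\delta/\sigma)_+\ge\sigma^2$. Indeed, this expectation is at least $\delta^{c/2+o(1)}\ge\sigma$ when $\sigma\le\delta$, and at least $\mathbb E(G-1)_+>1/20$ otherwise. So (4) is nonpositive in this range. For $\sigma\ge1/20$ it is negative, because $J(\delta,\sigma)\ge J(0,1/20)>v$.

The supremum of (4) is therefore at most $(1+o(1))\sigma_c^2/2$. Letting $c\to2$ from both sides gives $v-\psi(v)\sim v^2/(4\ln(1/v))$, and inversion finishes the proof. ∎

**Lemma A.2** *Let $Z$ be a finite convex function of $\nu$. For all $\sigma\ge0$,*
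$$\mathbb P(Z+\sigma G>\phi)\ge\psi\big(\mathbb P(Z>\phi)\big).$$
*If $\nu$ is Gaussian, this holds with $\psi(v)$ replaced by $\min\{v,1/2\}$.*

**Proof:** Let $F$ be the distribution function of $Z$. The cases $F(\phi)\in\{0,1\}$ are immediate. By approaching $\phi$ from the right, we may assume that it is interior to $\{F>0\}$.

A convex combination of two sublevel sets of $Z$ lies in the sublevel set at the corresponding combination of levels. Hence $\ln F$ is concave (Prékopa, 1973). A supporting line gives $c\ge0$ with
$$F(\phi+s)\le\min\{1,F(\phi)e^{cs}\}\quad\text{for all }s.$$
Substituting $s=-\sigma G$ and taking expectations proves the first claim.

For Gaussian $\nu$, Ehrhard's (1983) inequality says that $\Phi^{-1}$ of the measure is concave under convex combinations of convex sets. Hence $\Phi^{-1}\circ F$ is concave, and $F(\phi+s)\le\Phi(a+cs)$ for $a=\Phi^{-1}(F(\phi))$ and some $c\ge0$. Therefore
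$$\mathbb E F(\phi-\sigma G)\le\Phi\big(a/\sqrt{1+c^2\sigma^2}\big)\le\max\{F(\phi),1/2\}.\qquad∎$$

## B Proof of Theorem 4.1

We use two standard facts about real log-concave variables (Lovász & Vempala, 2007). A bound on the second moment gives a uniform exponential tail bound. If the variance is positive, the density is at most the reciprocal of the standard deviation.

By the first fact and Chebyshev's inequality, step (i) succeeds with probability $0.99$ using polynomially many samples. If the second-moment matrix is singular, we work in its range. In the new coordinates,
$$\operatorname{diam}\mathcal P\le2M,\qquad \operatorname{Var}f(\nu)\le2\kappa\,\mathbb E|\nabla f(\nu)|^2. \tag{5}$$
We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm.

### B.1 Finding a direction

**Lemma B.1** *For every event $\mathcal H$ and $j\ge1$, we have $|B_j|\le j!(2\kappa)^{j/2}$. If $a,b\ge1$ and $a+b=j$, then $K_j$, arranged as a $d^a\times d^b$ matrix, has operator norm at most $c_j\kappa^{j/2}$, where $c_j$ depends only on $j$.*

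**Proof:** By (3), $\mathbb EA_j(\nu)=0$ for $j\ge1$. For a symmetric tensor $S$, (3) also gives
$$\partial_i\langle A_j(z),S\rangle=j\langle A_{j-1}(z),S(e_i,\cdot)\rangle.$$
Applying (5) inductively from $A_0=1$ yields
$$\mathbb E\langle A_j(\nu),S\rangle^2\le(j!)^2(2\kappa)^j|S|^2. \tag{6}$$
Symmetrization extends (6) to all tensors $S$. The bound on $B_j$ follows by Cauchy–Schwarz.

Next, for $s,s'$ near zero,
$$\mathbb E\big[e^{s^\top\nu-\Lambda(s)}e^{s'^\top\nu-\Lambda(s')}\big]=e^{\Lambda(s+s')-\Lambda(s)-\Lambda(s')}.$$
At zero, the derivatives of the exponent in $s$ alone or $s'$ alone vanish, and its mixed derivatives are cumulants. Differentiating $a$ times in $s$ and $b$ times in $s'$ gives
$$\mathbb E[A_a(\nu)\otimes A_b(\nu)]=\sum_\pi\bigotimes_{I\in\pi}K_{|I|}.$$
The sum runs over partitions of the $a+b$ indices in which every block meets both the first $a$ and the last $b$ indices.

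By (6), the left side has operator norm at most $a!b!(2\kappa)^{j/2}$. The one-block partition contributes $K_j$. Every other term is, up to permutations of rows and columns, a Kronecker product of matrix arrangements of lower-order cumulants. Operator norms multiply under Kronecker products, so induction on $j$ proves the claim. ∎

For a tensor $S$, define the seminorm $N_S(g)=\|\sum_i g_iS_i\|$. For a unit vector $u$ and a standard Gaussian vector $g$,
$$|\langle S,u^{\otimes j}\rangle|\le N_S(u)\le|S|,\qquad \mathbb EN_S(g)\le|S|. \tag{7}$$
This bounds the seminorms of $B_j$ and of $K_1$, since $|K_1|\le\sqrt2$.

For $S=K_j$ with $j\ge3$, Lemma B.1 with $a=1$ gives $N_S(u)\le c_j\kappa^{j/2}$. With $a=1$ and $a=2$, it bounds both $\|\sum_iS_iS_i^\top\|$ and $\|\sum_iS_i^\top S_i\|$ by $c_j^2\kappa^j$. For $d_1\times d_2$ matrices with both of these norms at most $v$, Theorem 4.1.1 of Tropp (2015) gives
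$$\mathbb E\Big\|\sum_i g_iS_i\Big\|\le\sqrt{2v\ln(d_1+d_2)}.$$

We can therefore fix $L=c(k)\kappa^{k/2}\ge1$ such that, for every tensor $S$ in step (iii) and every estimate with $|\hat S-S|\le1$,
$$N_{\hat S}(\cdot)\le L|\cdot|,\qquad \mathbb EN_{\hat S}(g)\le W:=\begin{cases}L,&S\in\{K_1,B_1,\dots,B_k\},\\ L\sqrt{\ln(3d)},&S\in\{K_3,\dots,K_k\}.\end{cases} \tag{8}$$

**Lemma B.2** *Let $0<\tau\le1$ and $|\hat S-S|\le\tau/2$. The vector $y$ in step (iii) satisfies $|y|\le L$. If $u$ is a unit vector with $|\langle S,u^{\otimes j}\rangle|\ge\tau$, then $y^\top u\ge\tau/4$ with probability at least $\frac12\Phi(-16W/\tau)$.*

**Proof:** Write $N=N_{\hat S}$. By construction, $y^\top g=N(g)$ and $|y^\top z|\le N(z)$ for all $z$. Thus $|y|\le L$. Also $N(u)\ge\tau/2$ by (7).

Decompose $g=su+g'$ with $g'\perp u$. The two parts are independent, and Jensen's inequality gives $\mathbb EN(g')\le W$. With the stated probability, $N(g')\le2W$ and $s\ge16W/\tau$. On that event,
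$$s\,y^\top u=N(g)-y^\top g'\ge sN(u)-2N(g')\ge s\tau/4.\qquad∎$$

### B.2 From moments to distributions

**Lemma B.3** *For every $\theta>0$ there are $k\ge3$ and $\tau\in(0,1/2]$, depending only on $\theta$, with the following property. Let $u$ be a unit vector, let $U=u^\top\nu$, and suppose $|\mathbb EU|\le\tau$.*

1. *If $|\langle B_j,u^{\otimes j}\rangle|\le\tau$ for $1\le j\le k$, then $\sup_s|\operatorname{Cov}(1_{\mathcal H},1_{U\le s})|\le\theta/2$.*
2. *If $|\langle K_j,u^{\otimes j}\rangle|\le\tau$ for $3\le j\le k$, then $\sup_s|\mathbb P(U\le s)-\Phi(s/\sqrt{\operatorname{Var}U})|\le\theta$.*

**Proof:** By (3), $\langle K_j,u^{\otimes j}\rangle$ is the $j$th cumulant of $U$. Likewise, $\langle B_j,u^{\otimes j}\rangle=\mathbb E[1_{\mathcal H}a_j(U)]$, where $a_j$ is the $j$th Appell polynomial of $U$. It is monic of degree $j$, it has mean zero, and its coefficients are polynomials in the moments of $U$.

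Suppose one claim fails along a sequence with $k\to\infty$ and $\tau\to0$. Each $U$ is log-concave with $1/2\le\mathbb EU^2\le2$, so the tails are uniformly exponential. Along a subsequence, the measures $\mathbb P(U\in\cdot)$ and $\mathbb P(\mathcal H,U\in\cdot)$ converge weakly and in all moments, to $\mu$ and $\mu'\le\mu$. Eventually all their densities are at most $2$, so the distribution functions converge uniformly. The limits have exponential tails and are determined by their moments.

In the first case, every Appell polynomial of $\mu$ of positive degree integrates to zero under $\mu'$. Hence $\mu'$ and $\mu'(\mathbb R)\mu$ have the same moments and coincide. In the second case, $\mu$ has the moments of a centered Gaussian and so is one. Either conclusion contradicts the assumed failure. ∎

### B.3 A good decision or a detectable direction

Write $p=p^*_\phi$ and fix an optimal $w^*$. By uniform continuity, choose $\alpha\in(0,\eta/5)$, depending only on $\eta$, such that
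$$\Psi(s+5\alpha)\le\Psi(s)+\eta/2\quad\text{for all }s\in[0,1/2-\eta].$$
Put $n=\lceil2/\alpha\rceil$ and $\theta=\alpha/(4n)$, and take $k,\tau$ from Lemma B.3. In the Gaussian case, read $\psi(v)=\min\{v,1/2\}$ and $\Psi(s)=s$ throughout.

Call $w$ *good* if $\psi(V_{\phi+\epsilon}(w))\le p+5\alpha$. Since $p+5\alpha<1/2$, a good decision satisfies
$$V_{\phi+\epsilon}(w)\le\Psi(p)+\eta/2. \tag{9}$$

Let $Z^*=R_\nu(w^*)$, and define
$$\rho_0=\sup\{s\ge0:\mathbb P(\phi-s<Z^*\le\phi)\le4\alpha\},\qquad \rho=\rho_0+\epsilon.$$
These numbers are finite because $1-p>4\alpha$. They are used only in the analysis, and they satisfy
$$\mathbb P(Z^*>\phi-\rho_0)\le p+4\alpha,\qquad \mathbb P(\phi-\rho<Z^*\le\phi)>4\alpha. \tag{10}$$

**Lemma B.4** *Suppose $w$ is not good. Then $\Delta=|w^*-w|>\rho\sqrt{\alpha/2}$, and $u=(w^*-w)/\Delta$ satisfies at least one of the following.*

(a) *With probability at least $\theta/2$ over the choice of $q$ in step (ii), some $S\in\{K_1,B_1,\dots,B_k\}$ has $|\langle S,u^{\otimes j}\rangle|>\tau$, where $j$ is its order.*

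(b) *We have $\Delta<\rho/\alpha$, and $|\langle K_j,u^{\otimes j}\rangle|>\tau$ for some $3\le j\le k$.*

**Proof:** Put $Z=R_\nu(w)$ and $U=u^\top\nu$, so that $Z^*=Z+\Delta U$. By (10) and Markov's inequality,
$$V_{\phi+\epsilon}(w)\le p+4\alpha+2\Delta^2/\rho^2.$$
As $\psi(v)\le v$ and $w$ is not good, this proves the lower bound on $\Delta$.

If $|\mathbb EU|>\tau$, then (a) holds with $K_1$. Assume from now on that $|\mathbb EU|\le\tau$. Then $\operatorname{Var}U\ge1/4$, so $U$ has density at most $2$. Let $F$ be the distribution function of $Z$.

*The dependent case.* Suppose $|\operatorname{Cov}(1_{Z\le q_0},1_{U\le s})|>\theta$ for some $q_0,s$. In particular, $F(q_0)>\theta$. Represent the random threshold as $q=F^{-1}(\omega)$ with $\omega$ uniform on $(0,1)$. With probability $\theta/2$ we have $F(q_0)-\theta/2<\omega\le F(q_0)$.

On that event, $q\le q_0$ and $\mathbb P(q<Z\le q_0)\le\theta/2$. The covariance for $\mathcal H=\{Z\le q\}$ then exceeds $\theta/2$ in absolute value, and Lemma B.3 gives (a).

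*The nearly independent case.* Suppose all these covariances are at most $\theta$ in absolute value. Let $U'$ be a copy of $U$ independent of $Z$. We claim that
$$|\mathbb P(Z^*\le t)-\mathbb P(Z+\Delta U'\le t)|\le\alpha\quad\text{for all }t. \tag{11}$$

Choose $-\infty=s_0<\dots<s_n=\infty$ dividing the law of $U$ into $n$ equal parts. The second probability in (11) lies between
$$\frac1n\sum_{i=1}^nF(t-\Delta s_i)\quad\text{and}\quad\frac1n\sum_{i=1}^nF(t-\Delta s_{i-1}),$$
and these sums differ by $1/n$. Each rectangle $\{Z\le z,\ s_{i-1}<U\le s_i\}$ has probability within $2\theta$ of $F(z)/n$. So the first probability lies between the same sums, up to an error $2n\theta$. Since $1/n+2n\theta\le\alpha$, (11) follows.

The variable $Z+\Delta U'$ has density at most $2/\Delta$. Hence (10) and (11) give $4\alpha<2\alpha+2\rho/\Delta$, that is, $\Delta<\rho/\alpha$.

Finally, suppose all the cumulants in (b) were at most $\tau$ in absolute value. Lemma B.3 and (11) would give $\mathbb P(Z+\sigma G>\phi)\le p+2\alpha$ for $\sigma=\Delta\sqrt{\operatorname{Var}U}$. Regret is convex in $\nu$, so Lemma A.2 would make $w$ good. Thus (b) holds. ∎

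### B.4 Completing the proof

Below, $C$ denotes constants depending only on $\eta$. Set $\beta=\tau/(8L)$, and let $T$ be the first index with $r_T\le\epsilon\sqrt{\alpha/2}$. Then $T\le CL^2\ln(2M/\epsilon)$.

Monomials in $\nu$ of degree at most $k$ have second moments bounded in terms of $k$. Each tensor entry is a polynomial of bounded size in their expectations, with or without the factor $1_{\mathcal H}$. By Chebyshev's inequality, a batch of $(2d)^C$ scenarios gives $|\hat S-S|\le\tau/2$ with probability at least $1/2$, conditionally on all earlier choices.

Let $E_t$ be the event that one of $w_0,\dots,w_t$ is good or that $|w_t-w^*|\le r_t$. The event $E_0$ always holds. Condition on a history in $E_t$ with no good iterate, and put $\Delta=|w_t-w^*|\le r_t$.

If $\Delta\le r_t/2$, an accurate estimate suffices for $E_{t+1}$. Indeed, $|y|\le L$ and $\beta\le1/4$, so the new distance is at most $3r_t/4\le r_{t+1}$.

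If $\Delta>r_t/2$, it suffices that $|y|\le L$ and $y^\top u\ge\tau/4=2\beta L$. Projection does not increase the distance to $w^*$, so in that case
$$|w_{t+1}-w^*|^2\le\Delta^2-4\beta^2r_t\Delta+\beta^2r_t^2\le(1-\beta^2)r_t^2=r_{t+1}^2.$$
By Lemmas B.2 and B.4, this happens with probability at least
$$\frac\theta2\cdot\frac1{2k}\cdot\frac12\cdot\frac12\Phi(-16W/\tau).$$
The four factors account for the threshold, the choice of tensor, its estimate and the Gaussian contraction. By (8), the product is at least $e^{-CL^2}$ in case (a) and at least $e^{-CL^2\ln(3d)}$ in case (b).

The weaker bound is needed in only a few steps. When $\Delta>r_t/2$, case (b) requires
$$\rho\sqrt{\alpha/2}<r_t<2\rho/\alpha.$$
The radii are deterministic and decrease geometrically, so at most $CL^2$ indices satisfy this. Multiplying the conditional probabilities gives
$$\mathbb P(E_T)\ge\exp\big(-CL^2T-CL^4\ln(3d)\big)\ge(2dM/\epsilon)^{-C\kappa^{2k}}.$$

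Since $r_T\le\rho\sqrt{\alpha/2}$, Lemma B.4 shows that some iterate is good on $E_T$. Thus $(2dM/\epsilon)^{C\kappa^{2k}}$ repetitions, with a larger $C$, produce a good iterate with probability $0.99$.

By Hoeffding's inequality, a validation sample of size logarithmic in the number of iterates estimates all their violation probabilities within $\eta/4$, with probability $0.99$. Together with (9), this proves both parts of the theorem. ∎

## C Proof of Theorem 5.1

**The source problem.** A label cover instance is a bipartite graph with a map $\pi_{ba}$ on each edge $(a,b)$. The edge is satisfied if the label of $b$ maps to the label of $a$. For every fixed $\gamma>0$, it is NP-hard to distinguish fully satisfiable instances from those in which at most a $\gamma$ fraction of the edges can be satisfied (Arora et al., 1998; Raz, 1998).

Let $\mathcal F=\{f\ge0:\sum_\ell f_{b\ell}\le1\text{ for all }b\}\subset\mathbb R^{d_0}$. With $(a,b)$ a uniformly random edge, define
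$$P_{ai}(f)=\mathbb E_{b\mid a}\sum_{\ell:\pi_{ba}(\ell)=i}f_{b\ell},\qquad Q(f)=\mathbb E_a\sum_iP_{ai}(f)^2.$$
This is a positive semidefinite rational quadratic form, bounded by $1$ on $\mathcal F$. A satisfying labeling gives $Q(f)=1$.

In a no-instance, $Q(f)\le\mathbb E_a\max_iP_{ai}(f)\le\gamma$ for all $f\in\mathcal F$. To see the second inequality, label each $b$ randomly according to $f$, assigning any leftover probability arbitrarily, and give each $a$ its maximizing label.

**Parameters.** In part 1, let $Y$ be exponential with mean one. Choose a rational $\delta>0$ with $v<1-e^{-\delta}<\Psi(p)$. By Lemma A.1, some rational $\sigma>0$ has $J(\delta,\sigma)<p$. In part 2, let $Y=0$ and $\delta=1$, and choose a rational $\sigma>0$ with $\Phi(1/\sigma)<p$.

In both cases, we can fix $\epsilon\in(0,1/4)$ and then $\gamma>0$ so small that
$$\mathbb P(\delta+\epsilon+\sigma G>Y)<p,\qquad \mathbb P(Y<\delta-3\epsilon)-\sigma^2\gamma/\epsilon^2>v. \tag{12}$$

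**The instance.** We add a block of decisions that is very profitable in hindsight but useless in advance. It controls the benchmark against which regret is measured. Let $n=C_0d_0$ for a large integer constant $C_0$, and set
$$\mathcal P=\{(\lambda,f,z):0\le\lambda\le1,\ f\in(1-\lambda)\mathcal F,\ z\in[-\lambda,\lambda]^{n^4}\}.$$

The cost vector is $\nu=(1+Y-\delta,\ \xi,\ \zeta)$, with independent blocks. Here $\xi$ is centered Gaussian with $\operatorname{Var}(\xi^\top f)=\sigma^2Q(f)$, and $\zeta\sim N(0,n^{-6}I)$. This is a factor model, and it is Gaussian in part 2. Choose a rational $m$ within $1/n$ of $\mathbb E\|\zeta\|_1=n\sqrt{2/\pi}$, and put $\phi=m-1$. The instance size and $M$ are polynomially bounded.

The hindsight optimum is
$$\min\Big\{\min_{f\in\mathcal F}\xi^\top f,\ \ 1+Y-\delta-\|\zeta\|_1\Big\}. \tag{13}$$
Write a decision as $w=(\lambda,(1-\lambda)f,z)$ with $f\in\mathcal F$. Comparing with the second term of (13) gives
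$$R_\nu(w)-\phi\ge\lambda+(1-\lambda)(\delta+\xi^\top f-Y)+e_z,\qquad e_z=\zeta^\top z+\|\zeta\|_1-m. \tag{14}$$
Equality holds when that term attains the minimum.

Below, $o(1)$ refers to $C_0\to\infty$, uniformly over instances and decisions. We have $|\mathbb Ee_z|\le1/n$ and $\operatorname{Var}e_z\le4/n^2$, so $\mathbb P(|e_z|>\epsilon)=o(1)$. The first term of (13) is at least $-\|\xi\|_1$, and $\mathbb E\|\xi\|_1\le\sigma d_0$. By Markov's inequality, equality in (14) holds with probability $1-o(1)$.

**Yes-instances.** Take $\lambda=0$, $z=0$ and $f$ with $Q(f)=1$. Then
$$p^*_\phi\le\mathbb P(\delta+\epsilon+\sigma G>Y)+o(1).$$

**No-instances.** Fix any decision. If $Y<\delta-3\epsilon$, $|\xi^\top f|\le\epsilon$ and $|e_z|\le\epsilon$, the right side of (14) exceeds $\epsilon$. By Chebyshev's inequality,
$$p^*_{\phi+\epsilon}\ge\mathbb P(Y<\delta-3\epsilon)-\sigma^2\gamma/\epsilon^2-o(1).$$

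For large $C_0$, the strict inequalities in (12) give the required gap. ∎

## D Proof of Proposition 5.2

Let $\xi$ be uniform on $[0,1]$. Independently, let $\zeta_1,\dots,\zeta_m$ be independent and uniform on $[-6/m,6/m]$, with $m$ large. Thus $\|\zeta\|_1\le6$ and $\mathbb E\|\zeta\|_1=3$. Set
$$s=\sqrt p/2,\qquad \Gamma=100/p,\qquad U=\xi-1+s,\qquad \phi=2+s/8.$$
A decision is $(\lambda,z)$, where $\lambda$ lies in the probability simplex of $\mathbb R^4$ and $\|z\|_\infty\le\lambda_4$. The costs are $(0,U,\Gamma(\xi-p),1,\zeta)$, so the regret is
$$R=\lambda_2U+\lambda_3\Gamma(\xi-p)+\lambda_4+\zeta^\top z+\max\{0,-U,\Gamma(p-\xi),\|\zeta\|_1-1\}.$$
The decision $\lambda_1=1$ fails only if $\xi<p$ or $\|\zeta\|_1>3+s/8$. Hence $p^*_\phi\le2p$ for large $m$.

**Decisions that the surrogates reject.** Suppose $\lambda_1>0$ and $\lambda_3\le p/4$. Then $R\ge39$ when $\xi\le p/2$, and $R\le37$ when $\xi\ge1-s$. Moving weight from $\lambda_1$ to $\lambda_2$ changes $\mathbb E(R-t)_+$ at the rate
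$$\mathbb E[U1_{R>t}]+\mathbb E[U_+1_{R=t}].$$

If $t\le37$, the positive contribution is at most $\mathbb EU_+=p/8$, while $\{\xi\le p/2\}$ contributes at most $-p/4$. If $t>37$, then $U<0$ on $\{R\ge t\}$. So the rate is negative whenever $\mathbb P(R>t)>0$, and this decision is not a minimizer in part 1.

A CVaR minimizer also minimizes $\mathbb E(R-t)_+$ when $t$ is its own value-at-risk. Here $R$ is nonconstant and its distribution function is log-concave, so it has no atom at its essential supremum. Thus $\mathbb P(R>t)>0$ at this $t$, and the decision is not a minimizer in part 2 either.

**The remaining decisions.** Every minimizer therefore has $\lambda_1=0$ or $\lambda_3>p/4$. In both cases, on the event $\xi\ge1-s/2$,
$$R\ge2+s/2+\big(\zeta^\top z+\|\zeta\|_1-3\big).$$
The term in parentheses is independent of $\xi$, has mean zero, and has variance $O(1/m)$ uniformly in $z$. For large $m$ it exceeds $-s/4$ with probability at least $1/2$. Since $\phi+\epsilon=2+s/4$, we obtain $V_{\phi+\epsilon}(w)\ge s/4=\sqrt p/8$. ∎
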